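# Second-Order Optimal Regret in Risk-Averse Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study regret minimization in bandits where arms are ranked by a conic combination of mean loss and Conditional Value-at-Risk (CVaR), and only a bound on a moment of order $1+\epsilon$ is known. Agrawal, Juneja and Koolen proved that a sub-optimal arm needs about $\log T/\mathrm{KL}_{\inf}$ pulls, and conjectured that their index algorithm attains this. We determine the optimal number of pulls on every instance to within $O(\log\log T)$, among algorithms with a uniform polylogarithmic guarantee. It is obtained by replacing $\mathrm{KL}_{\inf}$ with the expectation of its plug-in estimate. The index algorithm attains it without modification, which in particular proves the conjecture. We then compute the coefficient of $\sqrt{\log T}$ in the optimal number of pulls, and show that it is positive exactly when the KL-projection is not unique. Finally, for every $\beta\in(0,1/2]$, we construct an instance on which the optimal regret exceeds the classical lower bound by $\Theta((\log T)^\beta)$. This does not happen when arms are ranked by their means.**

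## I. Introduction

In a multi-armed bandit problem, a learner repeatedly chooses one of $K$ unknown distributions, called arms, and incurs a loss drawn from it. When rare large losses matter, it is natural to rank the arms by their mean together with a tail-risk measure such as CVaR, and to allow heavy tails. Agrawal, Juneja and Koolen [1] formulated this problem. They showed that a consistent algorithm pulls a sub-optimal arm at least $(1-o(1))\log T/D$ times in expectation. Here $D$ is the KL divergence from the arm to the set of distributions that are at least as good as the best arm. They also proposed an algorithm, RA-$\mathrm{KL}_{\inf}$-LCB, and conjectured that it matches this bound. Their argument rests on an unproved concentration assumption.

For the mean, the lower bound goes back to [2], [3]. Under a moment bound it is attained in [4], with a remainder of order $(\log T)^{2/3}$. See [5] for more general classes, and [6] for a characterization of the classes in which the leading term is attainable. For bounded rewards the next term has order $\log\log T$; see [7] for the lower bound and [8], [9] for upper bounds. For risk measures, first-order optimal algorithms are given in [10] for CVaR with bounded rewards, and in [11] for continuous functionals of sub-Gaussian rewards with bounded density. We are not aware of a previous second-order result for a risk measure.

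The CVaR term makes the set of competing distributions non-convex. The learner may then have to rule out many almost equally close alternatives, and must wait for the slowest of these comparisons. We show that the cost of waiting is given by the bias of the empirical $\mathrm{KL}_{\inf}$, up to $O(\log\log T)$ and with no regularity assumption on the arms (Theorems 1 and 2). We then find its $\sqrt{\log T}$ coefficient (Theorem 3), and show that every power of $\log T$ up to $1/2$ occurs (Theorem 4).

Square-root terms involving a Gaussian maximum are known in sequential testing of finitely many hypotheses [12], [13], and for the optimal value of a sampled stochastic program [14]. Theorem 3 is a bandit counterpart of those results. A central limit theorem for the empirical $\mathrm{KL}_{\inf}$ of a bounded mean appears in [15]. The dual representation and mixture super-martingale that we use come from [1], [16], and the decomposition of the pulls comes from [4].

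*Roadmap:* Section II sets up the problem and states the lower bound. Section III recalls the algorithm. Section IV states the remaining theorems and the duality facts behind them. Section V compares the empirical $\mathrm{KL}_{\inf}$ with a minimum of random walks. The regret bounds are proved in Section VI, and the second-order term is analysed in Section VII. Section VIII concludes.

## II. Problem setup and Lower bound

Fix $K\ge2$, $\pi\in(0,1)$ and $\alpha_1,\alpha_2,\epsilon,B>0$. Put $p=1+\epsilon$, $b=B^{1/p}$, and
$$\mathcal L=\{\eta\in\mathcal P(\Re):\ \mathbb E_\eta|X|^p\le B\}.$$

**Mean-CVaR metric:** The metric $o_\pi$ is $\alpha_1$ times the mean plus $\alpha_2$ times the CVaR at level $\pi$. By the minimization form of CVaR [1, Eq. (1)],
$$o_\pi(\eta)=\min_{z\in\Re}\mathbb E_\eta\ell_z(X),\qquad \ell_z(y)=\alpha_1y+\alpha_2z+\frac{\alpha_2}{1-\pi}(y-z)_+,$$
and the $\pi$-quantile of $\eta$ is a minimizer. The function $\ell_z(y)$ is $\Lambda$-Lipschitz in each variable, where $\Lambda=\alpha_1+\alpha_2/(1-\pi)$.

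Let $F_\eta$ denote the CDF of $\eta$. For $\eta,\kappa\in\mathcal L$, Markov's inequality gives $|F_\eta(y)-F_\kappa(y)|\le B|y|^{-p}$. Hence
$$|o_\pi(\eta)-o_\pi(\kappa)|\le\Lambda\int|F_\eta-F_\kappa|\le C\|F_\eta-F_\kappa\|_\infty^{1-1/p},\tag{1}$$
with $C$ depending only on the fixed parameters. The class $\mathcal L$ is weakly compact, and both $o_\pi$ and $\kappa\mapsto\mathbb E_\kappa\ell_z$ are weakly continuous on it. By Jensen's inequality,
$$\mathbb E_\kappa\ell_z\ge\ell_z(\mathbb E_\kappa X)>\ell_z(-b)\qquad\text{for all }z\text{ and all }\kappa\in\mathcal L\setminus\{\delta_{-b}\}.\tag{2}$$
Thus the point mass $\delta_{-b}$ is the unique minimizer of $o_\pi$ on $\mathcal L$.

**Regret:** Let $\mu\in\mathcal L^K$, let arm 1 be optimal, and put $\Delta_a=o_\pi(\mu_a)-o_\pi(\mu_1)$. Let $N_a(T)$ count the pulls of arm $a$ before round $T$. The expected regret is $\sum_a\Delta_a\mathbb EN_a(T)$, so it suffices to study one sub-optimal arm $a$.

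Define
$$\mathcal A(x)=\{\kappa\in\mathcal L:o_\pi(\kappa)\le x\},\qquad \mathrm{KL}_{\inf}(\eta,x)=\inf_{\kappa\in\mathcal A(x)}\mathrm{KL}(\eta,\kappa),$$
and $D=\mathrm{KL}_{\inf}(\mu_a,o_\pi(\mu_1))$. By (1) and Pinsker's inequality, $D>0$. If $\mu_1=\delta_{-b}$, then $D=\infty$, and Theorem 2 will give bounded regret. Unless stated otherwise, we assume $\mu_1\ne\delta_{-b}$. Then $D<\infty$, as is seen by mixing $\mu_a$ with $\delta_{-b}$.

Let $\hat\mu_{a,n}$ be the empirical distribution of $n$ independent samples from $\mu_a$. Our benchmark is
$$n_a(T):=\frac{\log T}{\bar D_m},\qquad\text{where}\quad \bar D_m=\mathbb E\,\mathrm{KL}_{\inf}\big(\hat\mu_{a,m},o_\pi(\mu_1)\big),\quad m=\Big\lceil\frac{\log T}{D}\Big\rceil .$$
Proposition 8 shows that $\bar D_m\to D$.

For a given algorithm, let
$$Q_T=\sup\big\{\mathbb E_\nu N_i(T):\ \nu\in\mathcal L^K,\ \text{arm } i\text{ has gap at least }1/\log T\text{ in }\nu\big\}.$$
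We call the algorithm *uniformly efficient* if $Q_T=O((\log T)^k)$ for some $k$. This is weaker than the uniform bound $\mathbb EN_i(T)\le C\log T/\Delta_i^2$ assumed for the second-order lower bound in [7].

***Theorem 1 (Lower bound):*** There are $C$ and $T_0$, depending only on $\mu$ and the fixed parameters, such that every algorithm satisfies, for $T\ge T_0$,
$$\mathbb EN_a(T)\ge n_a(T)-C\log\log T-C\log(1+Q_T).$$
In particular, every uniformly efficient algorithm satisfies $\mathbb EN_a(T)\ge n_a(T)-O(\log\log T)$.

## III. The algorithm: RA-$\mathrm{KL}_{\inf}$-LCB

We use the algorithm of [1] with its original thresholds
$$g_i(t)=\log t+2\log\log t+2\log(1+N_i(t))+1.$$
Let $\hat\mu_i(t)$ be the empirical distribution of arm $i$ before round $t$. After one pull of each arm, the algorithm pulls an arm that minimizes
$$L_i(t)=\inf\{x\in\Re:\ N_i(t)\,\mathrm{KL}_{\inf}(\hat\mu_i(t),x)\le g_i(t)\}.$$
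Here $\inf\emptyset=\infty$, and ties are broken arbitrarily.

## IV. Theoretical guarantees

***Theorem 2 (Optimality):*** RA-$\mathrm{KL}_{\inf}$-LCB is uniformly efficient. For every $\mu\in\mathcal L^K$ with $\mu_1\neq\delta_{-b}$ and every sub-optimal arm $a$, it satisfies
$$\mathbb EN_a(T)=n_a(T)+O(\log\log T).$$
If $\mu_1=\delta_{-b}$, then $\mathbb EN_a(T)=O(1)$.

Since $n_a(T)\sim\log T/D$, this proves Conjecture 2 of [1] without its Assumption (A1).

The next two theorems describe $n_a(T)$. Let $\mathcal K_a$ be the set of KL-projections of $\mu_a$, that is, the minimizers in the definition of $D$. Let $(G_\kappa)_{\kappa\in\mathcal K_a}$ be a centred Gaussian process with
$$\mathrm{Cov}(G_\kappa,G_{\kappa'})=\mathrm{Cov}_{\mu_a}\Big(\log\frac{d\mu_a}{d\kappa},\ \log\frac{d\mu_a}{d\kappa'}\Big).$$
Let $w_a$ be the supremum of $\mathbb E\max_{\kappa\in F}G_\kappa$ over non-empty finite sets $F\subset\mathcal K_a$.

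***Theorem 3 (Second-order constant):*** We have $w_a<\infty$ and
$$n_a(T)=\frac{\log T}{D}+\frac{w_a}{D^{3/2}}\sqrt{\log T}+o\big(\sqrt{\log T}\big).$$
Moreover, $w_a>0$ if and only if $\mu_a$ has more than one KL-projection.

***Theorem 4 (All exponents occur):*** For all $\pi,\alpha_1,\alpha_2,\epsilon,B$ and every $\beta\in(0,1/2]$, there is a two-armed instance with
$$n_2(T)-\frac{\log T}{D}\asymp(\log T)^\beta .$$

On these instances, every uniformly efficient algorithm exceeds the lower bound of [1] by at least a positive multiple of $(\log T)^\beta$, and RA-$\mathrm{KL}_{\inf}$-LCB attains that order. By Theorem 3, no exponent above $1/2$ is possible.

**Dual representation:** The set $\mathcal A(x)$ is the union over $z$ of the convex sets $\mathcal A(x,z)=\{\kappa\in\mathcal L:\mathbb E_\kappa\ell_z\le x\}$. For given $(x,z)$, put
$$f_\lambda(y)=1+\lambda_1(|y|^p-B)+\lambda_2(\ell_z(y)-x),$$
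and let $\mathcal R(x,z)=\{\lambda\in[0,\infty)^2:f_\lambda\ge0\text{ on }\Re\}$. We will use the Donsker–Varadhan inequality
$$\mathrm{KL}(\eta,\kappa)\ge\mathbb E_\eta\log f-\log\mathbb E_\kappa f\qquad(f\ge0).\tag{3}$$
The next lemma is the duality of [16, Appendix H] in the form that we need.

***Lemma 5:*** Let $\mathbb E_\eta|X|^p<\infty$ and $\ell_z(-b)<x$. Then $\mathcal R(x,z)$ is compact and convex, and $\lambda_2\le1/(x-\ell_z(-b))$ on it. The function $\mathrm{KL}(\eta,\cdot)$ attains a finite minimum on $\mathcal A(x,z)$. There is $\lambda\in\mathcal R(x,z)$ such that every minimizer $\kappa$ satisfies $d\eta/d\kappa=f_\lambda$ and $\lambda_1(\mathbb E_\kappa|X|^p-B)=0$. In particular,
$$\mathrm{KL}(\eta,\kappa)=\mathbb E_\eta\log f_\lambda,\qquad \mathbb E_\eta(g/f_\lambda)\le\mathbb E_\kappa g\quad\text{for all }g\ge0.\tag{4}$$

*Proof:* The inequalities $f_\lambda(-b)\ge0$ and $f_\lambda(0)\ge0$ bound $\lambda_2$ and $\lambda_1$, respectively. For $b'$ slightly below $b$ and small $\theta>0$, the law $(1-\theta)\delta_{-b'}+\theta\eta$ has finite divergence and satisfies both constraints strictly. A minimizer exists by compactness and lower semicontinuity.

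By the Lagrange multiplier theorem for convex programs with a strictly feasible point [17, §8.3], there is $\lambda\ge0$ with the following property. Every minimizer $\kappa$ satisfies complementary slackness, so that $\mathbb E_\kappa f_\lambda=1$, and minimizes $\mathrm{KL}(\eta,\nu)+\mathbb E_\nu f_\lambda$ over all laws $\nu$ with finite $p$-th moment.

Taking $\nu=(1-\theta)\kappa+\theta\delta_y$ gives $-\log(1-\theta)+\theta(f_\lambda(y)-1)\ge0$. Letting $\theta\downarrow0$ shows that $f_\lambda\ge0$. Next take $\nu=(1+\theta\phi)\kappa$, with $\phi$ bounded and $\mathbb E_\kappa\phi=0$. Differentiating at $\theta=0$ gives $\mathbb E_\eta\phi=\mathbb E_\kappa(\phi f_\lambda)$. This identity also holds for constants, so $\eta=f_\lambda\kappa$. ∎

To bound the multipliers uniformly, we discard the values of $z$ for which $\mathcal A(x,z)$ is almost degenerate.

***Lemma 6:*** Let $x>o_\pi(\delta_{-b})$. For sufficiently small $s>0$, the set $I=\{z:\ell_z(-b)\le x-s\}$ is a compact interval, and $\mathcal A(x)=\bigcup_{z\in I}\mathcal A(x,z)$.

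*Proof:* The function $z\mapsto\ell_z(-b)$ is convex, tends to infinity at both ends, and has minimum $o_\pi(\delta_{-b})$ at $-b$. So for small $s$, $I$ is a compact interval containing $-b$.

Let $\kappa\in\mathcal A(x,z)$ with $z\notin I$. Then $\ell_z(\mathbb E_\kappa X)\le x<\ell_z(-b)+s$, whence $\mathbb E_\kappa X+b\le s/\alpha_1$. The function
$$\phi(y)=|y|^p-B+pb^{p-1}(y+b)$$
is strictly convex, with minimum $0$ at $-b$. Hence, for each $r>0$, there is $C_r$ with $|y+b|\le r+C_r\phi(y)$ for all $y$. It follows that
$$\mathbb E_\kappa\ell_{-b}\le o_\pi(\delta_{-b})+\Lambda\big(r+C_r\,pb^{p-1}s/\alpha_1\big).$$
Choose $r$ and then $s$ so that the right side is at most $x$. Then $\kappa\in\mathcal A(x,-b)$. ∎

## V. Concentration of the empirical $\mathrm{KL}_{\inf}$

Part (i) below is the bound behind [1, Proposition 3]. We write $\hat\eta_n$ for the empirical distribution of $X_1,\dots,X_n$.

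***Proposition 7:*** (i) Let the $X_i$ be i.i.d. from $\kappa\in\mathcal A(x)$. There is a non-negative super-martingale $(E_n)$ with $E_0=1$ such that, almost surely,
$$\exp\big(n\,\mathrm{KL}_{\inf}(\hat\eta_n,x)\big)\le e(n+1)^2E_n .$$
(ii) Let the $X_i$ be i.i.d. from $\eta$, and let $\kappa_1,\dots,\kappa_J\in\mathcal A(x)$ satisfy $\mathrm{KL}(\eta,\kappa_j)<\infty$. Then
$$n\,\mathbb E\,\mathrm{KL}_{\inf}(\hat\eta_n,x)\le\mathbb E\min_j\sum_{i\le n}\log\frac{d\eta}{d\kappa_j}(X_i)+\log\big(eJ(n+1)^2\big).$$

*Proof:* (i) By monotonicity we may take $x=o_\pi(\kappa)$. If $\kappa=\delta_{-b}$, take $E_n=1$. Otherwise let $z$ be the $\pi$-quantile of $\kappa$, so that $\ell_z(-b)<x$ by (2). Let $q$ be the uniform distribution on $\mathcal R(x,z)$, and put $E_n=\int\prod_{i\le n}f_\lambda(X_i)\,q(d\lambda)$. This is a super-martingale because $\mathbb E_\kappa f_\lambda\le1$.

Lemma 5, applied to $\hat\eta_n$, gives $\lambda^*$ with $\exp(n\mathrm{KL}_{\inf}(\hat\eta_n,x))\le\prod_if_{\lambda^*}(X_i)$. For $\theta=1/(n+1)$, the set $(1-\theta)\lambda^*+\theta\mathcal R(x,z)$ has $q$-mass at least $\theta^2$, and $f_\lambda\ge(1-\theta)f_{\lambda^*}$ on it. The claim follows from $(1-\theta)^n\ge1/e$.

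(ii) Write $\Sigma_j$ for the $j$-th sum. A change of measure and (i) give $\mathbb E_\eta\exp(n\mathrm{KL}_{\inf}(\hat\eta_n,x)-\Sigma_j)\le e(n+1)^2$. Sum over $j$ and apply Jensen's inequality. ∎

We need two standard estimates. For a random variable $V$, put $\sigma^2(V)=\mathbb E(e^{|V|}-1-|V|)$. Expanding the exponential gives
$$\log\mathbb Ee^{\theta(V-\mathbb EV)}\le\theta^2\sigma^2(V)\qquad(|\theta|\le1).\tag{5}$$
Let $M_n$ be a centred sum of $n$ independent copies of $V$, where $\sigma^2(V)\le\sigma^2$. Doob's inequality gives
$$\mathbb P\Big(\max_{i\le n}|M_i|\ge r\Big)\le2e^{-r^2/(4n\sigma^2)}\qquad(0\le r\le2n\sigma^2).\tag{6}$$
For $J$ such sums, with arbitrary dependence between the sums, (5) and Jensen's inequality give
$$\mathbb E\max_{j\le J}|M^j_n|\le2\sqrt{n\sigma^2\log 2J}+2\log 2J.\tag{7}$$

**A minimum of random walks:** From now on, $x=o_\pi(\mu_1)$, $h=\log T$, $m=\lceil h/D\rceil$, and $T$ is large. The successive samples of arm $a$ are $X_1,X_2,\dots$. The positive constants $c,C$ may change between occurrences, but depend neither on $T$ nor on the algorithm.

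Fix $I$ and $s$ from Lemma 6, and a level $x'\in\{x,\ x-1/h\}$. Everything in this section holds for both levels. For $z\in I$, apply Lemma 5 to $(\mu_a,x',z)$. Denote the resulting minimizer and function by $\kappa_z$ and $f_z$, and put $d(z)=\mathbb E_{\mu_a}\log f_z$.

The multipliers satisfy $\lambda_2\le2/s$, so $\mathbb E_{\mu_a}f_z\le C$. Also $\mathbb E_{\mu_a}(1/f_z)\le1$ by (4), and $\kappa_z\in\mathcal A(x)$. Therefore
$$\mathbb E_{\mu_a}e^{|\log f_z|}\le C,\qquad D\le d(z)\le C.\tag{8}$$

Let $I_k$ consist of $2^k+1$ equally spaced points of $I$, including its endpoints. Put $\mathcal Z=I_{\lceil\log_2m\rceil}$, so that $|\mathcal Z|\le3m$. Define
$$M_n(z)=\sum_{i\le n}\log f_z(X_i)-nd(z),\qquad S_n=\min_{z\in\mathcal Z}\big(M_n(z)+nd(z)\big).$$

***Proposition 8:*** We have $\min_{\mathcal Z}d\le D+C/m$ and, for all $n\ge1$,
$$n\,\mathrm{KL}_{\inf}(\hat\mu_{a,n},x)\ge S_n-Cn/m.\tag{9}$$
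Moreover, $m\bar D_m=\mathbb ES_m+O(\log m)=mD+O(\sqrt{m\log m})$, and
$$n_a(T)=\frac hD+\frac{m(D-\bar D_m)}{D}+O(\log m)=m+\frac{h-\mathbb ES_m}{D}+O(\log m).\tag{10}$$

*Proof:* Every $\kappa\in\mathcal A(x)$ lies in $\mathcal A(x,z')$ for some $z'\in I$. If $z\in\mathcal Z$ is nearest to $z'$, then
$$\mathbb E_\kappa f_z\le1+(2/s)\big(\Lambda|z-z'|+1/h\big)\le1+C/m.$$
By (3), $\mathrm{KL}_{\inf}(\eta,x)\ge\min_{z\in\mathcal Z}\mathbb E_\eta\log f_z-C/m$. Taking $\eta=\mu_a$ and $\eta=\hat\mu_{a,n}$ proves the first two claims.

Now (9) and Proposition 7(ii) give $m\bar D_m=\mathbb ES_m+O(\log m)$. By (7) and (8), $\mathbb ES_m=mD+O(\sqrt{m\log m})$. Finally,
$$\frac h{\bar D_m}=\frac hD+\frac{h(D-\bar D_m)}{D^2}+O\big(h(D-\bar D_m)^2\big),$$
and $h=mD+O(1)$. This gives (10). ∎

**Passage times:** Let $\tau(u)=\min\{n\ge0:S_n\ge u\}$. By (6) and (8),
$$\mathbb P(S_n\le3nD/4)\le6me^{-cn}.\tag{11}$$
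In particular, $\tau(u)$ is integrable and $\mathbb E(\tau(h)-2m)_+=o(1)$.

A minimum of sums is superadditive. Hence $S_{\tau(u)+k}\ge u+S'_k$, where $S'$ is the copy of $S$ built from the samples after $\tau(u)$. For $v\ge0$, (11) then gives
$$\mathbb E\,\#\{n\ge\tau(u):S_n\le u+v\}\le\sum_{k\ge0}\mathbb P(S_k\le v)\le C(v+\log m).\tag{12}$$
The same bound therefore holds for $\mathbb E\tau(u+v)-\mathbb E\tau(u)$.

The next proposition is the central estimate. It makes no assumption on how many of the walks have nearly minimal drift.

***Proposition 9:*** $\mathbb E\tau(h)=n_a(T)+O(\log m)$.

*Proof:* Put $r=A\sqrt{m\log m}$, $v=\lceil2r/D\rceil$ and $n_\pm=m\pm v$. Let $\mathcal G$ be the event that
$$|M_n(z)|\le r\quad\text{and}\quad|\log f_z(X_n)|\le A\log m\qquad\text{for all }1\le n\le2m,\ z\in\mathcal Z.$$
By (6) and (8), we can fix $A$ so that $\mathbb P(\mathcal G^c)\le m^{-6}$. On $\mathcal G$ we have $|S_n-nD|\le r+C$ for $n\le2m$. Consequently, on $\mathcal G$,
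$$n_-\le\tau(h)\le n_+,\qquad h\le S_{\tau(h)}\le h+A\log m.$$
Let $\tau'$ be $\tau(h)$ truncated to $[n_-,n_+]$. It is a stopping time, it equals $\tau(h)$ on $\mathcal G$, and $\mathbb E|\tau'-\tau(h)|=o(1)$.

We now freeze the drifts at time $m$, and define
$$W_n=\min_{z\in\mathcal Z}\big(M_n(z)+md(z)\big).$$
As a minimum of martingales, $W$ is a super-martingale. Also $W_m=S_m$.

On $\mathcal G$, for $n_-\le n\le n_+$, any $z$ attaining the minimum in $S_n$ or in $W_n$ satisfies $0\le d(z)-D\le Cr/m$. The expressions minimized in $S_n-(n-m)D$ and in $W_n$ differ by $(n-m)(d(z)-D)$. Thus
$$|S_n-(n-m)D-W_n|\le Cvr/m=O(\log m).$$
It follows that $(\tau'-m)D+W_{\tau'}=h+O(\log m)$ on $\mathcal G$. By (8), $W_{\tau'}$ has $L^2$ norm $O(m^2)$, so by Cauchy–Schwarz the contribution of $\mathcal G^c$ to the expectation is $o(1)$. Hence
$$D(\mathbb E\tau(h)-m)=h-\mathbb EW_{\tau'}+O(\log m).\tag{13}$$

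By optional stopping, both $\mathbb EW_{\tau'}$ and $\mathbb ES_m$ lie in $[\mathbb EW_{n_+},\mathbb EW_{n_-}]$. We bound the length of this interval by the exchangeability argument used for sampled optimal values in [18]. Viewing $M_n$ as a vector indexed by $\mathcal Z$, we have $\mathbb E[M_{n_-}\mid M_{n_+}]=(n_-/n_+)M_{n_+}$. The minimum is a concave function of this vector, so
$$\mathbb EW_{n_+}\ge\mathbb E\min_{z\in\mathcal Z}\Big(\frac{n_+}{n_-}M_{n_-}(z)+md(z)\Big)\ge\mathbb EW_{n_-}-\frac{2v}{n_-}\,\mathbb E\max_{z\in\mathcal Z}|M_{n_-}(z)|.$$
The last term is $O(\log m)$ by (7). Thus $\mathbb EW_{\tau'}=\mathbb ES_m+O(\log m)$. Combine this with (13) and (10). ∎

## VI. Regret analysis

*Proof of Theorem 1:* Take $x'=x-1/h$, and write $N=N_a(T)$. For $z\in\mathcal Z$, let $\mathbb P_z$ refer to the instance in which $\mu_a$ is replaced by $\kappa_z$. In that instance, every arm other than $a$ has gap at least $1/\log T$. By Markov's inequality, for large $T$,
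$$\mathbb P_z(N\le2m)\le\frac{KQ_T}{T-1-2m}\le\frac{2KQ_T}{T}.$$

The likelihood ratio of the history under $\mu$ with respect to $\mathbb P_z$ is $\prod_{i\le N}f_z(X_i)$. Put $u=h-\log\big(6Km^2(1+Q_T)\big)$. A union bound and a change of measure give
$$\mathbb P(N\le2m,\ S_N<u)\le\sum_{z\in\mathcal Z}e^u\,\mathbb P_z(N\le2m)\le\frac1m.$$
Outside this event, $N\ge\min\{\tau(u),2m\}$. Since $\tau(u)\le\tau(h)$, we obtain from (12) that
$$\mathbb EN\ge\mathbb E\tau(u)-\mathbb E(\tau(h)-2m)_+-2\ge\mathbb E\tau(h)-C(h-u+\log m).$$
Proposition 9 completes the proof. ∎

*Proof of Theorem 2:* For the moment we allow $\mu_1=\delta_{-b}$. If $L_1(t)>x$, then $N_1(t)\mathrm{KL}_{\inf}(\hat\mu_1(t),x)>g_1(t)$. By Proposition 7(i) and Ville's inequality, this has probability at most $1/(t\log^2t)$, which is summable over $t\ge3$.

If instead $L_1(t)\le x$ and arm $a$ is pulled, then $L_a(t)\le x$. Compactness of $\mathcal L$, continuity of $o_\pi$ and lower semicontinuity of KL then give $N_a(t)\mathrm{KL}_{\inf}(\hat\mu_a(t),x)\le g_a(t)$. Each value of $N_a(t)$ occurs at most once among the rounds in which $a$ is pulled. Therefore, with an absolute constant $C_0$,
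$$\mathbb EN_a(T)\le C_0+\sum_{n=1}^T\mathbb P\Big(n\,\mathrm{KL}_{\inf}(\hat\mu_{a,n},x)\le h+2\log h+2\log(1+n)+1\Big).\tag{14}$$

If $\mu_1=\delta_{-b}$, the $n$-th summand is at most $\mu_a(\{-b\})^n$. The sum is then bounded.

To prove uniform efficiency, suppose that $\Delta_a\ge1/h$. By (1), every $\kappa\in\mathcal A(x)$ satisfies $\|F_\kappa-F_{\mu_a}\|_\infty\ge2\xi$, where $\xi=ch^{-p/(p-1)}$ and $c$ does not depend on the instance. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [19] states that
$$\mathbb P\big(\|F_{\hat\mu_{a,n}}-F_{\mu_a}\|_\infty>\xi\big)\le2e^{-2n\xi^2}.$$
Outside this event, Pinsker's inequality gives $\mathrm{KL}_{\inf}(\hat\mu_{a,n},x)\ge2\xi^2$. Thus (14) is $O(h/\xi^2)$ uniformly over such instances, and $Q_T=O((\log T)^{3+2/\epsilon})$.

Finally, fix an instance with $\mu_1\ne\delta_{-b}$. For $n\le2m$, the event in (14) implies $S_n\le h+C\log m$, by (9). By (12), these terms sum to at most $\mathbb E\tau(h)+O(\log m)$. For $n>2m$ and large $T$, the event implies $S_n\le3nD/4$. By (11), these terms sum to $o(1)$. Proposition 9 now gives $\mathbb EN_a(T)\le n_a(T)+O(\log\log T)$. The reverse inequality follows from Theorem 1. ∎

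*Remark:* For the mean metric ($\alpha_2=0$), the function $\ell_z$ does not depend on $z$. The same proofs apply with any compact interval $I$, and $S_n$ is a single random walk with drift $D+O(1/m)$. Then (10) gives $\mathbb EN_a(T)=\log T/D+O(\log\log T)$, which sharpens the $(\log T)^{2/3}$ remainder of [4].

## VII. The second-order term

By (10), it remains to estimate the scaled bias $m(D-\bar D_m)$.

### A. Proof of Theorem 3

Take $x'=x$, so that $\kappa_z$, $f_z$ and $d(z)$ do not depend on $T$.

**Structure of the projections:** The multipliers of $f_z$ are positive. Indeed, $\lambda_2=0$ would give $\mathbb E_{\mu_a}f_z\le1$ and hence $d(z)\le0$. Since $\ell_z(y)\to-\infty$ as $y\to-\infty$, non-negativity of $f_z$ then forces $\lambda_1>0$.

Thus $\mathbb E_{\kappa_z}|X|^p=B$, and $f_z$ is strictly convex with positive left derivative at $0$. It has at most one zero, which is negative. Consequently
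$$\kappa_z=\mu_a/f_z+\theta\delta_{-u}\qquad\text{for some }\theta\ge0,\ u>0.$$
The total mass and the $p$-th moment determine the second summand from the first. So $\kappa_z$ is determined by the $\mu_a$-almost sure values of $f_z$.

By Lemma 5, $\kappa_z$ is therefore the only minimizer in $\mathcal A(x,z)$. Hence $\mathcal K_a=\{\kappa_z:z\in Z^*\}$, where $Z^*=\{z\in I:d(z)=D\}$. For two distinct projections, $\log f_z-\log f_{z'}$ has mean zero and is not almost surely zero, so its variance is positive. This proves that $w_a>0$ exactly when the projection is not unique.

**Increments:** Let $V=\log f_{z'}-\log f_z$. By (4), $\mathbb E_{\mu_a}e^V\le\mathbb E_{\kappa_z}f_{z'}\le1+C|z-z'|$, and the same holds for $-V$. Hence
$$|d(z)-d(z')|\le C|z-z'|,\qquad\sigma^2(V)\le\mathbb E(e^V+e^{-V}-2)\le C|z-z'|.\tag{15}$$
In particular, $Z^*$ is non-empty. By Proposition 8, it suffices to show that $\Gamma_m/\sqrt m\to w_a<\infty$, where
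$$\Gamma_m=mD-\mathbb ES_m=\mathbb E\max_{z\in\mathcal Z}\big(-M_m(z)-m(d(z)-D)\big).$$
For a fixed finite $F\subset Z^*$, the central limit theorem and boundedness of second moments give
$$m^{-1/2}\,\mathbb E\max_{z\in F}(-M_m(z))\to\mathbb E\max_{z\in F}G_{\kappa_z}.\tag{16}$$

**Lower limit:** Move each point of $F$ to its nearest point of $\mathcal Z$. By (15), this changes $md(z)$ by $O(1)$, and changes $M_m(z)$ by $O(1)$ in $L^2$. So (16) gives $\liminf\Gamma_m/\sqrt m\ge w_a$.

**Upper limit:** We use dyadic chaining. Fix $k\ge1$. The grid $I_k$ cuts $I$ into closed cells. Form $F$ by choosing a point of $Z^*$ in each cell that meets $Z^*$.

Round each $z\in\mathcal Z$ down successively to the coarser grids, until $I_k$ is reached. If its cell meets $Z^*$, move from there to the chosen point of that cell. At level $i$ there are $O(2^i)$ possible moves, each of length $O(2^{-i})$. By (7) and (15), the expected maximum of the total change in $M_m$ is at most
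$$C\sqrt m\sum_{i\ge k}\sqrt{i2^{-i}}+O(\log^2m).$$

On the cells that miss $Z^*$, we have $d\ge D+c_k$ for some $c_k>0$. Including them increases the maximum by at most $(2\max_{\mathcal Z\cup F}|M_m|-c_km)_+$, whose expectation tends to zero by (5). Thus
$$\limsup_m\frac{\Gamma_m}{\sqrt m}\le\mathbb E\max_{z\in F}G_{\kappa_z}+C\sum_{i\ge k}\sqrt{i2^{-i}}.$$
The right side is finite, so $w_a<\infty$. Bounding its first term by $w_a$ and letting $k\to\infty$ completes the proof. ∎

### B. Proof of Theorem 4

We construct an arm for which the distance to $\mathcal A(x,z)$ grows in $z$ at a prescribed rate $\psi$. For $\beta<1/2$, put $r=(2-2\beta)/(1-2\beta)>2$ and $\psi(z)=z^r$. For $\beta=1/2$, put $\psi=0$.

Define $D>0$, $U>b$ and $\gamma$ by
$$e^{-2D}=\max\{\pi,1-\pi\},\qquad(1-e^{-D/2})U^p=2B,\qquad\gamma=\frac{\alpha_2}{\alpha_1(1-\pi)}.$$
This $D$ will turn out to be the $\mathrm{KL}_{\inf}$ of the instance. The arm will be supported on $[0,\zeta]$, where $\zeta\in(0,b)$ is small enough that $\psi'<\alpha_2$ on $[0,\zeta]$. We reduce $\zeta$ further in Step 1.

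**Step 1: Explicit projections.** Let $\eta\in\mathcal P([0,\zeta])$, $u\in[b,U]$ and $z\in[0,\zeta]$. Define
$$H_{u,z}(y)=y+\gamma(y-z)_++\frac{|y|^p}{pu^{p-1}}+\frac{(p-1)u}{p},\qquad f_{u,z}=H_{u,z}\,e^{D-\mathbb E_\eta\log H_{u,z}}.$$
Young's inequality gives $H_{u,z}\ge0$, and $H_{u,z}(-u)=0$.

On $[0,\zeta]$ we have $H_{u,z}=(p-1)u/p+O(\zeta)$ and $\partial_uH_{u,z}=(p-1)/p+O(\zeta)$. Hence $\log f_{u,z}=D+O(\zeta)$ and $\partial_u\log f_{u,z}=O(\zeta)$ there, uniformly in $\eta,u,z$. Take $\zeta$ so small that $|\log f_{u,z}-D|\le D/2$ on $[0,\zeta]$. Then
$$\kappa_{u,z}=\eta/f_{u,z}+\theta_{u,z}\delta_{-u},\qquad\theta_{u,z}=1-\mathbb E_\eta(1/f_{u,z}),$$
is a probability measure. It satisfies $1-e^{-D/2}\le\theta_{u,z}<\pi$, $d\eta/d\kappa_{u,z}=f_{u,z}$ and $\mathrm{KL}(\eta,\kappa_{u,z})=D$.

Its $p$-th absolute moment is
$$P(u,z)=u^p-\mathbb E_\eta\big[(u^p-X^p)/f_{u,z}\big].$$
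We have $P(b,z)<B<P(U,z)$. For small $\zeta$, we also have $\partial_uP=pu^{p-1}\theta_{u,z}+O(\zeta)\ge c$. Moreover, $P$ is Lipschitz in $z$ and jointly continuous in $(\eta,u,z)$, with the weak topology on $\eta$. So $P(u,z)=B$ has a unique root $u(z)$, which is Lipschitz in $z$ and continuous in $(\eta,z)$.

For the rest of this proof, $f_z$, $\kappa_z$ and $\theta_z$ denote the objects above at $u=u(z)$. Put $R_\eta(z)=\mathbb E_{\kappa_z}\ell_z$, which is continuous in $(\eta,z)$. Since $\mathbb E_{\kappa_z}f_z=1$, we can write
$$f_z(y)=1+\lambda_1(z)(|y|^p-B)+\lambda_2(z)(\ell_z(y)-R_\eta(z)),$$
with $\lambda_1(z)>0$ and $\lambda_2(z)\ge c$. By (3), for all $\eta'\in\mathcal P([0,\zeta])$ and $\kappa\in\mathcal L$,
$$\mathrm{KL}(\eta',\kappa)\ge\mathbb E_{\eta'}\log f_z+\lambda_2(z)\big(R_\eta(z)-\mathbb E_\kappa\ell_z\big).\tag{17}$$
Taking $\eta'=\eta$ and $\kappa=\kappa_{z'}$ yields
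$$R_\eta(z)\le\mathbb E_{\kappa_{z'}}\ell_z\qquad\text{for all }z,z'\in[0,\zeta].\tag{18}$$

**Step 2: Choice of the arm.** Put $\varphi_\eta=R_\eta-\psi$. Map $\eta$ to the set of laws supported on the maximizers of $\varphi_\eta$ in $[0,\zeta]$. This correspondence has a closed graph and non-empty convex values. The Kakutani–Fan–Glicksberg theorem [20] states that such a self-correspondence of a non-empty compact convex subset of a locally convex Hausdorff space has a fixed point. So there is an $\eta$ supported on the maximizers of $\varphi_\eta$.

We claim that $\varphi_\eta$ is constant. Let $z_-$ and $z_+$ be the smallest and largest points of the support of $\eta$.

Suppose that $z_->0$. The law $\kappa_0$ has mass $\theta_0<\pi$ below $z_-$, so $z\mapsto\mathbb E_{\kappa_0}\ell_z$ strictly decreases on $[0,z_-]$. By (18), $R_\eta(z_-)<R_\eta(0)$. Then $\varphi_\eta(z_-)<\varphi_\eta(0)$, a contradiction.

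Suppose that $z_+<\zeta$. The function $z\mapsto\mathbb E_{\kappa_\zeta}\ell_z$ has slope $\alpha_2$ on $[z_+,\zeta]$. By (18), $R_\eta(z_+)\le R_\eta(\zeta)-\alpha_2(\zeta-z_+)$. Since $\psi'<\alpha_2$, we get $\varphi_\eta(z_+)<\varphi_\eta(\zeta)$, again a contradiction.

Thus any $z'\in[0,\zeta]$ outside the support lies in a gap between two support points. The law $\kappa_{z'}$ has no mass in this gap, so $z\mapsto\mathbb E_{\kappa_{z'}}\ell_z-\psi(z)$ is concave on its closure. By (18), this function is at least $\max\varphi_\eta$ at both endpoints. Its value at $z'$ is $\varphi_\eta(z')$, which proves the claim.

Consequently, with $x=R_\eta(0)$, we have $R_\eta=x+\psi$ on $[0,\zeta]$.

**Step 3: The instance.** Take $\mu_1=\kappa_0$ and $\mu_2=\eta$. Both belong to $\mathcal L$.

Suppose that $\eta'\in\mathcal P([0,\zeta])$ and $\mathrm{KL}(\eta',\kappa)<2D$. Then $\kappa([0,\zeta])>\max\{\pi,1-\pi\}$, so the $\pi$-quantile of $\kappa$ lies in $[0,\zeta]$. Applied to $\kappa_0$, this observation and (18) give $o_\pi(\mu_1)=x$. Together with (17), it also gives
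$$\mathrm{KL}_{\inf}(\eta',x)\ge\min_{0\le z\le\zeta}\big(\mathbb E_{\eta'}\log f_z+c\psi(z)\big).\tag{19}$$
The laws with $\mathrm{KL}(\eta',\kappa)\ge2D$ also obey this bound, since its right side is at most $3D/2$.

Taking $\eta'=\eta$ shows that $\mathrm{KL}_{\inf}(\mu_2,x)=D$, with the infimum attained at $\kappa_0$. In particular, arm 2 is sub-optimal.

**Step 4: Size of the increments.** Let $V_z=\log f_z-\log f_0$ on $[0,\zeta]$. It has mean zero under $\eta$. Since $u(\cdot)$ is Lipschitz, differentiating in $y$ gives $|V_z'(y)|\le Cz+C\,\mathbf 1\{y\le z\}$ almost everywhere. Thus the total variation of $V_z$ and $\|V_z\|_\infty$ are both at most $Cz$.

We also have $\mathbb E_\eta V_z^2\ge cz^2$ for small $z$. Otherwise $\|V_z\|_{L^2(\eta)}=o(z)$ along a sequence $z\downarrow0$. The identities
$$\theta_z=1-\mathbb E_\eta(1/f_z),\qquad\theta_z\,u(z)^p=B-\mathbb E_\eta(X^p/f_z)$$
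then give $u(z)-u(0)=o(z)$. Along this sequence,
$$\frac{\log H_{u(z),z}(y)-\log H_{u(0),0}(y)}{z}\to-\frac{\gamma\,\mathbf 1\{y>0\}}{H_{u(0),0}(y)}$$
pointwise and boundedly on $[0,\zeta]$. The limit is one-to-one on $[0,\zeta]$. The law $\eta$ is not a point mass, since its support contains $0$ and $\zeta$. So the limit has positive variance. But $V_z/z$ is the centred version of the left side, which is a contradiction.

Let $\Sigma=\sum_{i\le m}V_z(X_i)$. For small $z$, we now have $\mathbb E\Sigma^2\ge cmz^2$ and $\mathbb E\Sigma^4\le Cm^2z^4$. By Hölder's inequality,
$$\mathbb E|\Sigma|\ge\frac{(\mathbb E\Sigma^2)^{3/2}}{(\mathbb E\Sigma^4)^{1/2}}\ge cz\sqrt m.\tag{20}$$

**Step 5: The bias.** Put $\xi_m=\|F_{\hat\mu_{2,m}}-F_\eta\|_\infty$. Integration by parts gives $|\mathbb E_{\hat\mu_{2,m}}V_z|\le Cz\xi_m$. By (19) and the DKW inequality,
$$D-\bar D_m\le\mathbb E\max_{0\le z\le\zeta}\big(Cz\xi_m-c\psi(z)\big)\le C\,\mathbb E\,\xi_m^{2-2\beta}\le Cm^{\beta-1}.$$

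For the reverse inequality, (2) gives $\ell_z(-b)\le x-c$ for small $z$. Hence, with $\theta=C\psi(z)$ for a suitable $C$, the law $(1-\theta)\kappa_z+\theta\delta_{-b}$ lies in $\mathcal A(x,z)$. The density of $\eta$ with respect to it is $f_z/(1-\theta)$ on $[0,\zeta]$. Apply Proposition 7(ii) to this law and $\kappa_0$. Since $\mathbb E\min\{0,\Sigma\}=-\frac12\mathbb E|\Sigma|$, (20) gives
$$m(D-\bar D_m)\ge cz\sqrt m-Cm\psi(z)-O(\log m).$$
Choose $z=c_1m^{\beta-1/2}$, with $c_1>0$ small. Then $z\sqrt m=c_1m^\beta$, while $m\psi(z)$ equals $c_1^rm^\beta$ if $\beta<1/2$ and $0$ if $\beta=1/2$. So the right side is at least a positive multiple of $m^\beta$ for large $m$.

Therefore $m(D-\bar D_m)\asymp m^\beta$, and (10) completes the proof. ∎

## VIII. Conclusion

Among uniformly efficient algorithms for heavy-tailed mean-CVaR bandits, the optimal expected regret is
$$\sum_{a:\Delta_a>0}\Delta_a\,n_a(T)+O(\log\log T),$$
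and RA-$\mathrm{KL}_{\inf}$-LCB attains it. Because the KL-projection problem is non-convex, this regret can exceed the classical bound by any power of $\log T$ up to $1/2$.

The coefficient of the $\log\log T$ term remains open, and may depend on the uniform guarantee that is imposed. It is also open whether the same benchmark is correct for general spectral risk measures, where the scalar $z$ is replaced by a function.

## References

[1] S. Agrawal, S. Juneja, and W. M. Koolen, "Regret-minimization in risk-averse bandits," in *Indian Control Conference*, 2021.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, vol. 6, 1985.

[3] A. N. Burnetas and M. N. Katehakis, "Optimal adaptive policies for sequential allocation problems," *Advances in Applied Mathematics*, vol. 17, 1996.

[4] S. Agrawal, S. Juneja, and W. M. Koolen, "Regret minimization in heavy-tailed bandits," in *Conference on Learning Theory*, 2021.

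[5] S. Panda and S. Agrawal, "Regret tail characterization of optimal bandit algorithms with generic rewards," arXiv:2604.14876, 2026.

[6] A. Ramdas, "Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values," arXiv:2612.15875, 2026.

[7] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Mathematics of Operations Research*, vol. 44, 2019.

[8] J. Honda and A. Takemura, "Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards," *Journal of Machine Learning Research*, vol. 16, 2015.

[9] A. Garivier, H. Hadiji, P. Ménard, and G. Stoltz, "KL-UCB-switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints," arXiv:1805.05071, 2018.

[10] D. Baudry, R. Gautron, E. Kaufmann, and O.-A. Maillard, "Optimal Thompson sampling strategies for support-aware CVaR bandits," in *International Conference on Machine Learning*, 2021.

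[11] J. Q. L. Chang, "Asymptotic optimality of Thompson sampling for risk-averse bandits with sub-Gaussian rewards," arXiv:2606.09191, 2026.

[12] V. P. Dragalin, A. G. Tartakovsky, and V. V. Veeravalli, "Multihypothesis sequential probability ratio tests, Part II: Accurate asymptotic expansions for the expected sample size," *IEEE Transactions on Information Theory*, vol. 46, 2000.

[13] J. Liu and Y. Song, "Sequential multiple testing: A second-order asymptotic analysis," arXiv:2603.04685, 2026.

[14] A. Shapiro, "Asymptotic analysis of stochastic programs," *Annals of Operations Research*, vol. 30, 1991.

[15] V. Deep and S. Agrawal, "Beyond first-order asymptotics in sequential mean testing," arXiv:2606.04520, 2026.

[16] S. Agrawal, W. M. Koolen, and S. Juneja, "Optimal best-arm identification methods for tail-risk measures," arXiv:2008.07606, 2020.

[17] D. G. Luenberger, *Optimization by Vector Space Methods*. Wiley, 1969.

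[18] W.-K. Mak, D. P. Morton, and R. K. Wood, "Monte Carlo bounding techniques for determining solution quality in stochastic programs," *Operations Research Letters*, vol. 24, 1999.

[19] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Annals of Probability*, vol. 18, 1990.

[20] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proceedings of the American Mathematical Society*, vol. 3, 1952.
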